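\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\tell}[3]{#1\!:#2\leftrightarrow #3}
\newcommand{\start}{\ \mathsf{start}\ }
\newcommand{\nx}{\mathsf{next}}
\newcommand{\In}{\mathsf{in}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\smallpar}[1]{\smallskip\noindent\textbf{\textit{#1.}}}

\begin{document}
\pagestyle{plain}

\title{Universal Choreographies for Synchronous Networks of Fixed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Choreographic programming guarantees deadlock-freedom by restricting how
concurrent programs are written. Known completeness theorems show that little is
lost for networks with finite control. They do not reach programs whose safety
depends on what the processes compute.

We prove that the Procedural Choreographies of Cruz-Filipe and Montesi are
universal for systems of $n$ processes that communicate synchronously, each
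choosing its next partner by an arbitrary terminating computation. For every $n$
there is one well-typed, projectable choreography whose projection, instantiated
with the local functions of any such system, is weakly bisimilar to it when
auxiliary processes are hidden. No divergence and no causal dependency is added.
A second choreography achieves this with a bounded number of live processes, under
a projection that omits the arguments unknown to a process.

For syntactic merging, the features we use are necessary. One finite-state system
with runtime inputs has no implementation without spawning, and every bounded
implementation of it needs both non-tail calls and the omission of arguments.
Finally, universality does not extend to networks whose size is an input.
\end{abstract}

\section{Introduction}\label{sec:intro}

A choreography describes a concurrent program from a global viewpoint, and
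EndPoint Projection (EPP) compiles it into processes that cannot deadlock. Every
discipline of this kind rejects some correct programs. The basic question about it
is whether it also excludes some correct \emph{behaviours}.

Two kinds of answer are known. Choreographies compute all partial recursive
functions~\cite{core}, but this does not say which communications can happen
concurrently. Choreography extraction does preserve
concurrency~\cite{paths,infinity}, and it is complete for race-free and
deadlock-free networks without recursion~\cite{AMM} and for lock-free
tail-recursive networks~\cite{AMMP}. However, extraction explores a finite graph of
control states, in which every local decision can go either way.

\begin{example}\label{ex:four}
Processes $p$ and $q$ share a number $x$, while $r$ and $s$ share a number $y$.
Then $p$ and $r$ exchange their numbers, and so do $q$ and $s$. Each of the two
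new pairs tests whether $x+y$ is prime, with its own algorithm. On a positive
answer, a process plays its part in $p\to q;\ p\to r;\ q\to s$. On a negative
answer, it plays its part in $r\to s;\ p\to r;\ q\to s$.

If $p$ and $r$ answer yes while $q$ and $s$ answer no, then $p$ waits for $q$, $q$
for $s$, $s$ for $r$, and $r$ for $p$. The system is deadlock-free only because the
two algorithms agree, so any analysis that forgets data rejects it.
\end{example}

One could run such a system under a scheduler that asks each process in turn what
it wants to do. This loses concurrency: while the scheduler waits for one slow
pair, all the other processes wait too. The scheduler cannot serve whoever is ready
first, because a projected process must name the sender of each message it
receives.

We show that the loss can be avoided in Procedural Choreographies (PC), the
language of Cruz-Filipe and Montesi~\cite{PC}. PC has parameterised procedures,
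general recursion and process spawning, which were introduced to make protocols
composable. They turn out to determine which behaviours can be programmed, even
when the behaviour itself involves only a fixed set of processes.

\subsection{Contributions}

We consider \emph{systems} of $n$ sequential processes that communicate by
rendezvous. Each process selects one partner at a time, by any terminating
computation on its state. An implementation may use hidden auxiliary processes. It
must be weakly bisimilar to the system and must not diverge (\S~\ref{sec:model}).

\smallpar{Universality}
For each $n$, a single tail-recursive choreography implements all such systems
under the standard EPP of PC (Theorem~\ref{thm:universal}). Only the
interpretation of its local functions depends on the system. Application messages
still travel directly from sender to receiver. If the system gets stuck, the
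implementation terminates, and each process can tell whether it had finished.

\smallpar{Bounded resources}
The auxiliary processes of this first choreography can accumulate. We give a second
universal choreography with at most $2^{O(n\log n)}$ live processes under every
schedule (Theorem~\ref{thm:bounded}). It uses non-tail calls, together with a
variant of EPP from the appendix of~\cite{PC} that we call \emph{lean projection}.

\smallpar{Necessity}
We exhibit a finite-state, deadlock-free system of seven processes, with inputs
chosen at runtime, that has no implementation without spawning. Any implementation
with boundedly many live processes also needs non-tail calls and lean projection
(Theorem~\ref{thm:necessary}). These statements concern PC's syntactic merging,
and they allow arbitrary auxiliary processes and local functions.

\smallpar{Limits}
No single choreography implements pipelines of every length
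(Theorem~\ref{thm:pipe}). Hence the restriction to a fixed number of processes
cannot be dropped.

\section{Choreographies and Systems}\label{sec:model}

We recall synchronous PC, without the list and hole extensions of~\cite{PC}.

\smallpar{Syntax}
A program consists of a main choreography and finitely many procedure definitions
$X(\tilde q)=C$, where
\begin{align*}
C&::=\eta;C\mid I;C\mid\mathbf 0 \qquad\qquad
I::=\m{if}\ p.e\ \m{then}\ C_1\ \m{else}\ C_2\mid X\langle\tilde p\rangle\\
\eta&::=p.e\to q.f\mid p\to q[l]\mid p\start q\mid\tell pqr .
\end{align*}
Each process has a memory cell. In $p.e\to q.f$, the value of $e$ at $p$ is sent to
$q$, which updates its cell using the total function $f$. The selection $p\to q[l]$
sends a label. The action $p\start q$ creates a process, and $\tell pqr$ is a
three-way synchronisation in which $q$ and $r$ learn each other's names. The
arguments of a call are distinct, and a body can mention only its parameters and
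the processes it starts. A program is \emph{tail-recursive} if nothing follows a
call, either in a body or in the main choreography.

\smallpar{Typing}
The type system tracks a graph of connections, which is initially complete. A
communication needs an edge between its endpoints. A start connects parent and
child. An introduction $\tell pqr$ needs the edges $pq$ and $pr$, and adds $qr$.
Each procedure $X$ declares an \emph{input graph} $G_X$ on its parameters, which
must be present at every call. We use one datatype that can encode all our records,
and omit its annotations.

\smallpar{Projection}
EPP gives each process its own part of every action. The code of a started process
is included in the start action of its parent. A conditional is kept by the process
that evaluates it, and every other process \emph{merges} its projections of the two
branches. Merging requires the two behaviours to agree, except that receptions of a
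label from the same sender may offer different labels; the continuations of a
common label are merged in turn. Merging is syntactic: it does not unfold
procedures, and a call merges only with an identical call. A program is
\emph{projectable} if all merges are defined.

The call $X\langle p_1,\dots,p_k\rangle$ is projected on $p_i$ to a call of $X_i$,
the projection of the body on its $i$th parameter. Other processes skip it. We
consider both treatments of arguments described in~\cite{PC}.
\begin{description}
\item[Full projection.] All arguments are passed to $X_i$. This is the standard
EPP.
\item[Lean projection.] Only $p_i$ and its neighbours in $G_X$ are passed. We
require that no omitted parameter occurs free in the projected body.
\end{description}

\begin{example}\label{ex:lean}
Suppose that $G_X$ is the path $k-g-c$, and consider
\[
\begin{array}{ll}
\m{if}\ g.e & \m{then}\ g\to c[\m{stay}];\ X\langle k,g,c\rangle\\
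 & \m{else}\ \ g\to c[\m{leave}];\ g\start c';\ X\langle k,g,c'\rangle .
\end{array}
\]
The full projection on $k$ is undefined. The lean projection is
$X_1\langle k,g\rangle$ in both branches, so $c$ can be replaced without telling
$k$.
\end{example}

\smallpar{Systems}
Fix a set $P$ of $n\ge2$ processes, called \emph{principals}.

\begin{definition}[System]
A system gives each principal $p$ a set of machine states, an initial state, and
four total functions:
\begin{itemize}
\item $\m{offer}_p(s)$ is $\m{end}$, or $q!$ or $q?$ for a \emph{partner}
$q\in P\setminus\{p\}$;
\item $\m{val}_p(s)$ is a nonempty set of values that $p$ may send;
\item $\m{sent}_p(s)$ and $\m{recv}_p(s,v)$ are the states of $p$ after sending and
after receiving~$v$.
\end{itemize}
If $p$ offers $q!$ in state $s$, $q$ offers $p?$, and $v\in\m{val}_p(s)$, then the
system has a transition labelled $\langle p,q,v\rangle$ that updates these two
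states.
\end{definition}

Systems may have infinitely many states and may deadlock. They include the networks
of PP, the target calculus of~\cite{PC}, that have guarded procedures, use no
starts or introductions, and never match a send with a receive that refuses it.
The machine state is then the remaining code together with the memory cell, labels
count as values, and $\m{offer}$ evaluates the code up to its next communication.
General recursion and data-dependent conditionals are both allowed.

A set $\m{val}_p(s)$ with several elements models an input chosen at runtime.
Accordingly, we let an expression sent between two principals have several values.
All other expressions are deterministic, as in~\cite{PC}.

\smallpar{Implementations}
In a projected network, a value communication or selection between two principals
is \emph{observable}, with label $\langle p,q,v\rangle$. All other actions are
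\emph{silent}. Processes outside $P$ are \emph{auxiliary}. A process is \emph{live}
if it has been created and has not terminated.

\begin{definition}[Implementation]
A well-typed, projectable program with an initial state \emph{implements} a system
if its projection is weakly bisimilar to the system and can never perform an
infinite sequence of silent actions. The implementation is \emph{bounded} if the
number of live processes is bounded over all runs.

A program is \emph{universal} for $P$ if it implements every system on $P$, once
the four function symbols are interpreted as in that system and each principal is
given its initial machine state.
\end{definition}

Weak bisimilarity forbids the scheduler of \S~\ref{sec:intro}. If the system can
perform a million communications while postponing some other one, then so can every
implementation.

\smallpar{Abbreviations}
A local update $z:=f$ stands for $z\start x;\ x.0\to z.f$ with $x$ fresh. One
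communication of the system is performed by
\[
\m{Ev}(p,q)\ =\ p.\m{val}\to q.\m{recv};\ p:=\m{sent}.
\]
For distinct processes $z_i$ and expressions $e_i$ with finite ranges, we write
$\m{case}\ (z_i.e_i=s_i)_i:C_{\tilde s}$ for nested conditionals that determine
$s_1,s_2,\dots$ in turn by binary search and then continue as the leaf
$C_{\tilde s}$. In figures, a line with a side condition stands for the sequence
of all its instances, in a fixed order.

\section{A Universal Choreography}\label{sec:universal}

Our first program is written as a sequence of rounds. In each round, a principal
publishes its offer and then reads the offer of its own partner. Publishing never
makes it wait for another principal, because unread offers are absorbed by fresh
helpers. Different principals can therefore be arbitrarily many rounds apart.

\smallpar{Local state}
Besides its machine state, each principal $p$ stores a counter
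$d_p\in\{0,\dots,n\}$, initially $0$. It is \emph{halted} if $d_p=n$ or its offer is
$\m{end}$, and \emph{active} otherwise. Its \emph{status} is $\m{halt}$ in the
first case, and the pair of its offer and its counter in the second. An active
principal \emph{listens} only to its partner. A halted principal listens to all the
others.

\smallpar{Helpers}
For every ordered pair $p\ne q$ there is a chain of helpers, of which $h^-_{pq}$,
$h_{pq}$ and $h^+_{pq}$ are the previous, current and next members. The input graph
of procedure $U$ in Figure~\ref{fig:U} has the edges
\[
p-q,\qquad p-h_{pq},\qquad h_{pq}-h^-_{pq},\qquad h^-_{pq}-h^-_{qp}.
\]
The main choreography initialises the counters, creates the first helpers and these
edges, and calls $U$.

\begin{figure}[t]
\[
\begin{array}{r@{\quad}l@{\qquad}l}
\multicolumn{3}{l}{U(P,(h^-_{pq}),(h_{pq}))=}\\[2pt]
1& p\start h^+_{pq};\ \tell p{h_{pq}}{h^+_{pq}} & (p\ne q)\\
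2& \m{case}\ (p.\m{status}=s_p)_{p\in P}: \\
3& \quad p\to h_{pq}[s_p] & (p\ne q)\\
4& \quad \tell{h^-_{pq}}{h_{pq}}{h^-_{qp}};\ \tell{h^-_{qp}}{h_{pq}}{h_{qp}} & (p<q)\\
5& \quad h_{pq}\to h_{qp}[s_p] & (p\ne q)\\
6& \quad h_{pq}\to p[s_q] & (p\text{ listens to }q)\\
7& \quad \m{Ev}(p,q) & (s_p\text{ offers }q!,\ s_q\text{ offers }p?)\\
8& \quad p:=\m{count} & (p\text{ active})\\
9& \quad p\to h^+_{pq}[v] & (p\ne q)\\
10& \quad p\to h_{pq}[v] & (p\text{ halted},\ q\ne p)\\
11& \quad U\langle P,(h_{pq}),(h^+_{pq})\rangle & (v=\m{go})
\end{array}
\]
\caption{The procedure $U$. Side conditions refer to the statuses $s_p$. The label
$v$ is $\m{stop}$ if all statuses are $\m{halt}$, and $\m{go}$ otherwise.}
\label{fig:U}
\end{figure}

For an active $p$ with partner $q$, the update $\m{count}$ sets
\[
d_p:=\begin{cases}
0&\text{if $p$ communicated in line 7,}\\
n&\text{if }s_q=\m{halt},\\
1+\min(d_p,d_q)&\text{otherwise,}
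\end{cases}
\]
where the old counters are read from $s_p$ and $s_q$. The counters ensure that a
deadlock of the system does not become an endless loop.

\begin{theorem}[Universality]\label{thm:universal}
The tail-recursive program above is universal for $P$ under the full projection. A
run with $m$ observable actions has $O(n^2(m+n))$ actions in total, and every
maximal finite run ends with all processes terminated.
\end{theorem}

All proofs are in the Appendix. The reason that no dependency is added is as
follows. If $p$ is waiting for $q$, then the next communication of $p$ is a future
communication of $q$. Whatever $q$ has to wait for, $p$ has to wait for as well.

\begin{remark}[Deadlocks]
Suppose that the system reaches a state without transitions. Then its
implementation terminates, and each principal holds its final machine state. A
principal was stuck exactly when the offer of that state is not $\m{end}$. Thus the
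same choreography runs Example~\ref{ex:four} whether or not the two algorithms
agree, and it exposes the circular wait when one arises.
\end{remark}

\section{Universality with Bounded Resources}\label{sec:bounded}

In $U$, the helpers of a principal pile up while another principal falls behind.
To avoid this, we give each set $S\subseteq P$ with $|S|\ge2$ its own procedure
$\Run_S$. It performs communications inside $S$, and releases a principal once that
principal is known to be waiting for something outside $S$.

The procedure works in \emph{phases}. For $|S|\ge3$, a phase calls
$\Run_{S\setminus\{x\}}$ for each $x\in S$ in turn. A principal that is not
released during a phase has been found waiting, directly or indirectly, for every
other member of $S$. It may therefore wait for all earlier phases to finish without
acquiring a new dependency. This allows the auxiliary processes of those phases to
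be reused.

\smallpar{Clients}
For each $p\in S$, the procedure has a parameter $c_p$, called a \emph{client}. It
is either $p$ itself or an auxiliary \emph{stand-in} for $p$. A client has a
\emph{register} with values in $\{\In\}\cup P\cup\{\infty\}$. The value $\In$ means
that $p$ is still taking part. A value $y\in P$ means that $p$ is waiting, directly
or indirectly, for $y$. The value $\infty$ means that $p$ will never communicate
again. A client also has one bit for each level $2,\dots,n$.

\smallpar{Staff}
The remaining parameters form the \emph{staff} $A_S$. It consists of:
\begin{itemize}
\item a \emph{coordinator} $k$, and a \emph{port} $g_p$ for each $p\in S$;
\item two copies $W$ and $W'$ of a \emph{workshop};
\item a \emph{messenger} $m_z$ for each $z$ in
$Y=\{g_p:p\in S\}\cup W\cup W'$.
\end{itemize}
If $S=\{p,q\}$, a workshop consists of two relays $u_p$ and $u_q$, which are the
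\emph{contacts} of $p$ and $q$, respectively. If $|S|\ge3$, it contains, for each
$x\in S$, a copy $A^x$ of $A_{S\setminus\{x\}}$ and relays $u^x_p,v^x_p$ for all
$p\in S\setminus\{x\}$. The contacts of $p$ are then its ports in the staffs $A^x$,
the relays $u^x_p$, and the relays $v^p_q$.

The input graph of $\Run_S$ is complete on the staff, and its only other edges are
$c_p-g_p$. Each port and its messenger store a bit, which is $1$ between
invocations.

\begin{figure}[t]
\[
\begin{array}{r@{\quad}l@{\quad}l}
\multicolumn{3}{l}{\Run_S(A_S,(c_p)_{p\in S})=}\\[2pt]
1& m_{g_p}.\m{bit}\to k.\m{store}_p & (p\in S)\\
2& \m{if}\ k.(\text{some stored bit is }1)\ \m{then}\\
3& \quad k\to m_z[\m{go}] & (z\in Y)\\
4& \quad m_z\to z[\m{go}] & (z\in Y)\\
5& \quad g_p.\m{bit}\to m_{g_p};\ g_p\to c_p[\m{go}];\ c_p:=\m{clear}_{|S|} & (p\in S)\\
6& \quad \tell{g_p}{c_p}{h} & (h\in W\text{ a contact of }p)\\
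7& \quad \m{Work}_S\\
8& \quad c_p.(\m{register},\m{bit}_{|S|})\to g_p & (p\in S)\\
9& \quad \m{case}\ (g_p.\m{register}=r_p)_{p\in S}:\\
10& \qquad g_p\to c_p[\m{stay}] & (r_p=\In)\\
11& \qquad g_p\to c_p[\m{leave}];\ g_p\start c'_p;\ g_p.\m{register}\to c'_p & (r_p\ne\In)\\
12& \qquad \Run_S\langle A'_S,(c'_p)_{p\in S}\rangle\\
13& \m{else}\ k\to m_z[\m{stop}];\ m_z\to z[\m{stop}] & (z\in Y)\\
14& \quad g_p\to c_p[\m{stop}];\ g_p.0\to c_p.\m{close};\ g_p:=1;\ m_{g_p}:=1 & (p\in S)
\end{array}
\]
\caption{The procedure $\Run_S$. In line 12, $c'_p$ means $c_p$ when $r_p=\In$, and
$A'_S$ is $A_S$ with $W$ and $W'$ exchanged, along with their messengers.}
\label{fig:run}
\end{figure}

\smallpar{Phases}
The procedure is given in Figure~\ref{fig:run}. A phase is an execution of lines
1--11 that takes the first branch. Where no receiving function is shown, the value
is stored in the corresponding field. The function $\m{clear}_{|S|}$ resets the bit
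of level $|S|$. The function $\m{close}$ changes the register from $\In$ to
$\infty$ and leaves other values alone. Lines 9--12 release clients as in
Example~\ref{ex:lean}.

\smallpar{Work}
The term $\m{Work}_S$ uses only the clients and $W$. It is built from the following
exchange between clients $c,d$ through relays $u,v$:
\[
\begin{array}{l}
\m{Ask}(c,u,d,v)\ =\ \m{case}\ (c.\m{status}=s,\ d.\m{status}=t):\\
\qquad c\to u[s];\ d\to v[t];\ u\to v[s];\ v\to u[t];\\
\qquad u\to c[t]\ \ (\text{if $c$ listens});\quad
v\to d[s]\ \ (\text{if $d$ listens});\quad K_{s,t}.
\end{array}
\]
Each use specifies the statuses, the listeners and $K_{s,t}$. Whether a client
listens depends only on its own status, and $K_{s,t}$ involves no client that does
not listen.

\begin{description}
\item[Case $S=\{p,q\}$.] First, each client with register $\In$ makes a local
update. If its offer is $\m{end}$, it sets the register to $\infty$. If its partner
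is some $y\notin S$, it sets the register to $y$. Then comes
$\m{Ask}(c_p,u_p,c_q,u_q)$. A client that is still $\In$ listens, and its status is
the direction, $!$ or $?$, of its offer. Any other client has its register as
status and does not listen.

If only one client listens, it copies the register of the other. If both listen
with equal directions, both set their registers to $\infty$. If both listen with
opposite directions, the relays connect them by
$\tell{u_p}{c_p}{u_q};\ \tell{u_q}{c_p}{c_q}$. The clients then perform $\m{Ev}$
and set their bits of all levels to $1$.

\item[Case $|S|\ge3$.] For each $x\in S$ in turn, we execute
\[
\Run_{S\setminus\{x\}}\langle A^x,(c_p)_{p\in S\setminus\{x\}}\rangle;\qquad
\m{Ask}(c_p,u^x_p,c_x,v^x_p)\quad(p\in S\setminus\{x\}).
\]
Statuses are registers. The client $c_x$ does not listen. The client $c_p$ listens
exactly when its register is $x$, and it then copies the register of $c_x$.
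\end{description}

The main choreography creates and connects $A_P$, sets the bits of the staff to $1$
and the registers of the principals to $\In$, and calls
$\Run_P\langle A_P,P\rangle$.

\begin{theorem}[Bounded universality]\label{thm:bounded}
This program is universal for $P$ under the lean projection. At most
$2^{O(n\log n)}$ processes are live at any time, and the auxiliary ones store data
from a finite set that depends only on $n$. A run with $m$ observable actions has
at most $2^{O(n\log n)}(m+1)$ actions, and every maximal finite run ends with all
processes terminated.
\end{theorem}

\section{Necessity and Limits}\label{sec:limits}

Both constructions spawn processes in order to implement systems that never do. We
show that this is unavoidable.

\smallpar{Two exits}
The system $N_7$ has principals $t,t_0,u,u_0,a,b,b'$.
\begin{itemize}
\item Process $t$ repeats the following round. It receives an arbitrary bit from
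$t_0$ (a \emph{toss}) and echoes it to $t_0$. If the bit is $1$, it sends $0$ to
$b$. It then sends the bit to $a$. Both $t$ and $t_0$ end after the first round with
bit $1$.
\item Processes $u$ and $u_0$ do the same, with $b'$ in place of $b$.
\item Process $a$ receives from $t$ and $u$ alternately, beginning with $t$. It
skips a process that has already sent $1$, and ends when both have.
\item Process $b'$ first sends $0$ to $b$. Then $b$ receives from $t$, $b'$
receives from $u$, and both end.
\end{itemize}
This system is finite-state and deadlock-free.

\begin{theorem}[Necessity]\label{thm:necessary}
With syntactic merging, the following hold.
\begin{enumerate}
\item Under either projection, every implementation of $N_7$ uses $\m{start}$
inside a procedure definition.
\item Under either projection, no bounded implementation of $N_7$ is
tail-recursive.
\item Under the full projection, $N_7$ has no bounded implementation.
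\end{enumerate}
\end{theorem}

The proof of the first and third statements is a coordinated-attack
argument~\cite{HM}. Before $t$ and $u$ can talk to $b$ and $b'$, they must return
from the recursion in which they were running together. Each of them then knows how
deep that recursion went. But $t$ can exit in round $i$ without knowing whether $u$
exits in round $i$ or $i-1$, and $u$ has a similar doubt. So the depth would be the
same for all large $i$, which is impossible. Stand-ins escape this argument, because
they let a principal leave while the recursion goes on.

\smallpar{Pipelines}
For $w\ge3$, let $\m{Pipe}_w$ be the network in which $p_0$ sends the value $0$
to $q_0$, $2w$ times, along a chain of $w$ processes. Each of these forwards one
message before receiving the next. The principals are $p_0$, $q_0$ and the two ends
$p,q$ of the chain. We define implementations of $\m{Pipe}_w$ as for systems.

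\begin{theorem}[Pipelines]\label{thm:pipe}
Under either projection, no single program implements $\m{Pipe}_w$ for all $w$,
even if its initial state may depend on $w$.
\end{theorem}

A PP network can build this chain from an input $w$ by starts and introductions.
So Theorem~\ref{thm:universal} does not extend to all of PP.

\section{Discussion, Future and Related Work}\label{sec:related}

\smallpar{Completeness and extraction}
The closest results are the completeness theorems of Acclavio, Manara and
Montesi~\cite{AMM} and of the same authors with Peressotti~\cite{AMMP}, which
follow work on extraction~\cite{LTY,paths}. Extraction has also been extended to
spawning when the symbolic state space is finite up to renaming~\cite{infinity}.
These methods add no auxiliary actions, and their output is a readable description
of the given network. Our equivalence is weaker, and our choreographies say nothing
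about any particular system. In return, we need neither finite control nor an
analysis of the system. The trade is similar to that in the B\"ohm--Jacopini
theorem~\cite{BJ}, where auxiliary variables make structured programs universal.

\smallpar{Sources of the constructions}
The chains of helpers in \S~\ref{sec:universal} adapt the encoding of asynchronous
messages as spawned processes by Cruz-Filipe and Montesi~\cite{enough}. The rounds
resemble Awerbuch's $\alpha$-synchroniser~\cite{Awerbuch}, except that a process
waits for one neighbour only. The recursion on sets of processes in
\S~\ref{sec:bounded} is in the spirit of Ochma\'nski's description of recognisable
trace languages by connected iteration~\cite{Ochmanski}. Our proofs use the
determinacy of networks with named partners, which goes back to Kahn~\cite{Kahn}.

\smallpar{Deadlock detection}
Passing information along chains of waiting processes is the idea behind
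edge-chasing~\cite{CMH}. Rowicki, Francalanza and Scalas use it to build
transparent black-box monitors for remote procedure calls~\cite{RFS}. Our
auxiliary processes are further constrained to be projections of a choreography.
In particular, they can only block on one named partner.

\smallpar{Stronger projections}
Syntactic projection is known to reject implementable protocols~\cite{LSWZ}, and
Masters and Yoshida separate several projections of global types up to
bisimilarity~\cite{MY}. Theorem~\ref{thm:necessary} gives a separation that
persists when the programmer may add hidden processes, hidden messages and
arbitrary local computation. It makes no claim about the more permissive
projections of~\cite{LSWZ,AMMP}.

\smallpar{Open questions}
We do not know whether polynomially many live processes suffice in
Theorem~\ref{thm:bounded}. We have not treated unbounded message queues, or
processes that accept a message from any of several senders. Finally, the proof of
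Theorem~\ref{thm:pipe} relies on a call reaching existing processes only through
boundedly many arguments. It leaves open whether a higher-order language with
spawning, such as that of~\cite{fork}, is universal for dynamic networks.

\appendix
\section{Detailed Proofs}

\subsection{Runs and projections}

An \emph{action} is an occurrence of a communication, selection, introduction,
start or conditional. A new process counts as a participant of its start. The
\emph{sequential run} of a choreography always executes the first instruction,
unfolding calls as it reaches them. When we \emph{fix the inputs}, we fix the
outcome of every expression that has several values.

\begin{lemma}[Runs]\label{lem:runs}
Take a well-typed, projectable program and fix the inputs.
\begin{enumerate}
\item The actions of the projection carry a \emph{causal order}, generated by the
order of the actions of each process. The finite runs are exactly the
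linearisations of the finite down-closed sets.
\item Every finite prefix of the sequential run is a run of the projection. If the
sequential run is finite, it contains all actions and leaves all processes
terminated.
\end{enumerate}
\end{lemma}

\begin{proof}
Name each new process by its parent and its position among the parent's children.
The first instruction of a process is local or names its partners. For the
recipient of an introduction, it names the introducer, which names both recipients.
Hence distinct enabled actions have disjoint participants. Such actions commute and
do not disable each other. It follows that any two finite runs have extensions that
differ only by commutations, so each process performs a prefix of one fixed
sequence of actions. An action is enabled exactly when it is next for all its
existing participants. This gives~(1).

The completeness part of the EPP Theorem~\cite[Theorem~5]{PC} states that each
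reduction of a well-typed, projectable choreography is matched by a reduction of its
projection. The resulting network is the projection of the reduct, up to additional
branches that are never selected. We apply it to reductions of the first
instruction, which are matched by the same action. The same induction works for the
lean projection: only unfolding uses the arguments of a call, and the omitted ones
do not occur free in the body. By typing, the sequential run stops only at
$\mathbf 0$. This gives~(2).
\qed
\end{proof}

\begin{lemma}[Cases]\label{lem:case}
Consider a $\m{case}$ whose leaves contain no conditionals. Suppose that, for each
process $z$, each successive instruction of its projection of a leaf, and the point
where that projection ends, are determined by the coordinate of $z$ (if it has one)
and by the labels it received earlier in the leaf. Then the $\m{case}$ is
projectable.
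\end{lemma}

\begin{proof}
Take two leaves that agree on the coordinate of $z$. Their projections on $z$ are
equal, or first differ where $z$ receives different labels from the same sender.
Merging such a family produces its tree of common prefixes. The conditionals of $z$
itself are the same under all choices of the other processes, and they are merged
branch by branch.
\qed
\end{proof}

Call a system \emph{finite} if every $\m{val}_p(s)$ is a singleton and it has no
infinite run. As in Lemma~\ref{lem:runs}, its communications form a finite partial
order. We call them \emph{events}.

In both our programs, the only observable actions are those of $\m{Ev}$. Outside
$\m{Ev}$, machine states are never changed and are read only through $\m{offer}$.
Call a well-typed, projectable program of this form \emph{exact}, with a monotone
bound $f$, if for every finite system with $m$ events:
\begin{itemize}
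\item the sequential run has at most $f(m)$ actions;
\item its observable actions form a complete run of the system;
\item every observable action that causally precedes an event $e$ in the program
also precedes $e$ in the system.
\end{itemize}
The converse of the last condition holds because each principal performs its own
events in order. By Lemma~\ref{lem:runs}, the projection of an exact program then
has the same traces as the finite system.

\begin{lemma}[Exactness]\label{lem:exact}
An exact program is universal. For every system, a run with $m$ observable actions
has at most $f(m+n)$ actions, and every maximal finite run ends with all processes
terminated.
\end{lemma}

\begin{proof}
Write $M(N)$ for the projection instantiated with a system $N$. Let $w$ be a finite
trace of $N$ or of $M(N)$. Define a finite system $N_w$ by letting each principal
count its communications. It behaves as in $N$, and sends the values prescribed by
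$w$ while its part of $w$ lasts. After that it makes at most one more
communication, with a fixed admissible value, and offers $\m{end}$.

Up to the counters, $N$ and $N_w$ have the same runs with trace $w$, and so do
$M(N)$ and $M(N_w)$. Exactness for $N_w$ thus shows that $N$ and $M(N)$ have the
same traces. Since $N_w$ has at most $|w|+n$ events, it also gives the bound on
runs, which excludes divergence. A maximal run of $M(N)$ with trace $w$ is maximal
in $M(N_w)$, so all its processes terminate.

Relate each network reached with trace $w$ to the unique state of $N$ after $w$.
Silent actions preserve this relation, and observable actions are matched because
the traces agree. Conversely, suppose that $N$ can perform $\lambda$ after $w$. The
run so far is a run of $M(N_{w\lambda})$, and by exactness it contains every
observable predecessor of $\lambda$. By Lemma~\ref{lem:runs}, it can be extended by
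the remaining predecessors, which are silent, and then by $\lambda$. The extended
run is also a run of $M(N)$. So the relation is a weak bisimulation.
\qed
\end{proof}

To prove exactness, we fix a finite system and follow the sequential run. Add to
the order of events an element $\infty$ above all of them. At any point of the run:
\begin{itemize}
\item $\nx(p)$ is the first event of $p$ not yet performed, or $\infty$ if there is
none, and $\nx(\infty)=\infty$;
\item $D(p)$ is the set of events strictly below $\nx(p)$;
\item $V(z)$ is the set of observable actions causally at or before the latest
action of the process $z$.
\end{itemize}
All three can only increase. If $\nx(p)=\infty$, then $D(p)$ contains all events.
If the current partner of $p$ is $q$, then $\nx(p)$ is either $\infty$ or an event
of $q$ not yet performed. Therefore
\begin{equation}\label{eq:partner}
\text{if $q$ is the partner of $p$, then }\ \nx(q)\le\nx(p)\ \text{ and }\
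D(q)\subseteq D(p).
\end{equation}
The last condition of exactness says that $V(p)\cup V(q)\subseteq D(p)=D(q)$ just
before each event between $p$ and $q$.

\subsection{The universal choreography}

\begin{proof}[Theorem~\ref{thm:universal}]
\emph{Typing.} Line~1 creates the edges $p-h^+_{pq}$ and $h_{pq}-h^+_{pq}$. Line~4
uses the input graph to create $h_{pq}-h^-_{qp}$ and then $h_{pq}-h_{qp}$. With the
input graph, these edges support all the other actions and the recursive call.

\emph{Projectability.} We apply Lemma~\ref{lem:case}. The status of $p$ determines
whom it listens to. If $p$ is active, then lines 7 and 8 depend only on $s_p$ and
the label it receives, and $v=\m{go}$. If $p$ is halted, it receives all other
statuses, which determine $v$. The helper $h_{pq}$ receives $s_p$ and $s_q$ before
using them. It knows $v$ from $s_p$ or receives it in line~10. The helper
$h^+_{pq}$ receives $v$ before its call. The helper $h^-_{pq}$ has the same actions
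in all leaves and is not an argument of the call. All leaves that contain a call
have the same argument list.

\emph{Halting is correct.} We show, by induction on rounds, that a halted $p$ has
$\nx(p)=\infty$. This is clear if its offer is $\m{end}$. It follows from
\eqref{eq:partner} if $p$ halted because its partner had. The remaining case is
that $d_p$ reached $n$ by the third clause of $\m{count}$.

The \emph{chain} of $p$ in a round is the sequence consisting of $p$, its partner,
the partner of that process, and so on. We claim that, if the third clause gives
$d_p\ge r\ge1$ in round $i$, then the first $r$ members of the chain of $p$ in round
$i-r+1$ were active and did not communicate in that round. This is immediate for
$r=1$. For $r>1$, both $p$ and its partner $q$ began round $i$ active, with counters
at least $r-1$. These counters were set by the third clause in round $i-1$, so the
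induction hypothesis applies to $q$ and $r-1$. Moreover, $p$ has not communicated
in rounds $i-r+1,\dots,i$, so its partner was $q$ throughout. This proves the claim.

For $r=n$, these members include every process on the chain. They form a set that
is closed under taking partners and contains no two matching offers. None of them
can ever communicate again.

\emph{Termination.} If some event remains, a minimal remaining event has matching
offers. Its participants are not halted, so the next round performs it. Hence all
$m$ events occur within $m$ rounds. After that, the least counter of an active
principal rises in each round. So there are at most $m+n+1$ rounds, each with
$O(n^2)$ actions.

\emph{Dependencies.} We show that $V(p)\subseteq D(p)$ at the start of every round.
This is trivial for the first round and for halted principals. Write $V_0$ for the
values at the start of the current round.

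Apart from the silent set-up, every action of $h_{pq}$ before this round involved
$p$. So $V_0(h_{pq})\subseteq V_0(p)$, and lines 1--3 do not change $V(p)$. The
helpers with indices $pq$ or $qp$ interact only with one another and with $p$ and
$q$. Hence, up to the end of line~5, their sets $V$ are contained in
$V_0(p)\cup V_0(q)$.

Let $p$ be active with partner $q$. In line~6 it interacts only with $h_{pq}$, for
which this is the only action of that line. Afterwards, by \eqref{eq:partner},
\[
V(p)\subseteq V_0(p)\cup V_0(q)\subseteq D(p)\cup D(q)=D(p).
\]
Thus an event in line~7 has no extra predecessor. Once it is performed, it belongs
to $D(p)$. Lines 8 and 9 add nothing to $V(p)$, and line~10 does not involve $p$.

The program is therefore exact with $f(m)=O(n^2(m+n))$, and
Lemma~\ref{lem:exact} applies.
\qed
\end{proof}

\subsection{The bounded choreography}

\begin{lemma}\label{lem:proj}
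The program of \S~\ref{sec:bounded} is well typed, and it is projectable under the
lean projection.
\end{lemma}

\begin{proof}
The staff is completely connected. Line~6 connects each client to its relays and to
its ports in the inner calls, and the relays connect two clients before $\m{Ev}$. A
stand-in is connected to its port by being started. This provides all the edges
needed by actions and calls. Any name that a process uses outside its neighbourhood
in the input graph is bound earlier in the same body, by a start or an
introduction. So no omitted parameter occurs free.

In both branches of line~2, each parameter other than $k$ begins by receiving
$\m{go}$ or $\m{stop}$ from a fixed process. Hence these branches merge. In
$\m{Ask}$, the relays and the listeners learn both statuses, while the part of a
non-listener depends only on its own. So Lemma~\ref{lem:case} applies.

It also applies to line~9. The client $c_p$ is told whether it stays. The part of
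$g_p$, including the code of a new stand-in, depends only on $r_p$. The part of any
other member of the staff is the same in all leaves, because its lean call mentions
no client.
\qed
\end{proof}

An \emph{invocation} of $\Run_S$ is a call made from outside $\Run_S$, together
with its tail calls in line~12. A client $c_p$ is \emph{sound} for $S$ if either its
register is $\In$ and it is the principal $p$, or its register is some
$y\in(P\setminus S)\cup\{\infty\}$ with $\nx(y)\le\nx(p)$.

\begin{lemma}[Invocations]\label{lem:inv}
Fix a finite system. Suppose that, when an invocation of $\Run_S$ begins, its
clients are sound, the bits of all ports in its staff and of their messengers are
$1$, and there is a set $Z$ of events such that:
\begin{itemize}
\item[(a)] $V(z)\subseteq Z$ for all $z\in A_S\setminus\{g_p:p\in S\}$;
\item[(b)] $V(g_p)\cup V(c_p)\subseteq Z\cup D(p)$ for all $p\in S$;
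\item[(c)] $Z\subseteq D(p)$ whenever $c_p$ is $\In$.
\end{itemize}
Then the invocation terminates and restores those bits. Its observable actions are
events between members of $S$, with no extra predecessors. Each original client
$c_p$ returns sound and not $\In$, with $V(c_p)\subseteq Z\cup D(p)$. Its register
is unchanged unless it was $\In$.
\end{lemma}

\begin{proof}
We use induction on $|S|$. Put $Z_1=Z$, and let $Z_{j+1}$ be the value of
$Z\cup\bigcup_{x\in S}D(x)$ at the start of phase $j$. These sets increase with
$j$. Since the invocation involves only its parameters and the processes they
create, and its events are between members of $S$,
\begin{equation}\label{eq:all}
V(z)\subseteq Z_{j+1}\quad\text{for every parameter $z$ at the start of phase $j$.}
\end{equation}
We prove that, at the start of phase $j$, the clients are sound and:
\begin{itemize}
\item[(a$_j$)] $V(z)\subseteq Z_j$ for $k$, the messengers $m_z$ with $z\in Y$, and
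all members of the workshop $W$ used in this phase;
\item[(b$_j$)] $V(g_p)\cup V(c_p)\subseteq Z_j\cup D(p)$;
\item[(c$_j$)] $Z_j\subseteq D(p)$ whenever $c_p$ is $\In$.
\end{itemize}
For $j=1$ these follow from the hypotheses.

\smallskip\noindent\emph{Lines 1--6.}
Up to line~3, only $k$ and the messengers act, so their sets $V$ stay within $Z_j$.
In line~4, each member of $Y$ meets only its own messenger. Consequently, after
line~6, the sets $V$ of $g_p$, of $c_p$ and of the contacts of $p$ in $W$ lie within
$Z_j\cup D(p)$. Those of the other members of $W$ lie within $Z_j$.

\smallskip\noindent\emph{Line 7.}
Say that $p$ \emph{survives} the phase if $c_p$ is $\In$ after line~7. We show that
this line preserves soundness and (b$_j$), adds no predecessor to an event, and
never changes a register that was not $\In$ at the start of the phase. We also show:
\begin{itemize}
\item[($\ast$)] If $p$ survives, then for every $x\in S$ the client $c_x$ was $\In$
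at the start of the phase, and $\nx(x)$ at the start is at most $\nx(p)$ at the end.
\end{itemize}

Suppose that $S=\{p,q\}$. The initial updates preserve soundness by
\eqref{eq:partner}. If $c_p$ does not listen, it interacts in $\m{Ask}$ only with
$u_p$, before the relays meet. If it listens, its partner is $q$, and it learns only
events in $Z_j\cup D(p)\cup D(q)$. This set equals $D(p)$, by (c$_j$) and
\eqref{eq:partner}. If $c_p$ copies a register $y$, then
$\nx(y)\le\nx(q)\le\nx(p)$. If both clients listen with equal directions, neither
principal can communicate again. With opposite directions they perform their common
next event, which has no extra predecessor by the bound just given. A client
survives only in this last case, which gives~($\ast$).

Suppose that $|S|\ge3$, and consider the turn of $x$. The clients other than $c_x$
are sound for $S\setminus\{x\}$. The staff $A^x$ has not acted since line~6, and a
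client that is $\In$ has been so since the start of the phase. So the induction
hypothesis applies to the inner invocation, with $Z_j$ in place of $Z$. Each $c_p$
returns with $V(c_p)\subseteq Z_j\cup D(p)$. Either it is sound for $S$ and not
$\In$, or its register is $x$.

In the first case, $c_p$ does not listen in the following $\m{Ask}$. Neither does
$c_x$, and each of them meets only a contact of its own that has not acted since
line~6. In the second case, $c_p$ was $\In$ before the inner invocation, and
$\nx(x)\le\nx(p)$. It learns only events in
$Z_j\cup D(p)\cup D(x)=Z_j\cup D(p)$. Copying the register of $c_x$ makes it sound
for $S$: it becomes $\In$ again, or it obtains some $y$ with
$\nx(y)\le\nx(x)\le\nx(p)$. A survivor $p$ must have been in the second case, with
$c_x$ being $\In$, for every $x\ne p$. This gives~($\ast$).

\smallskip\noindent\emph{The next phase.}
Lines 8--11 involve, for each $p$ separately, only $g_p$, $c_p$ and a possible
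stand-in. So soundness is preserved and (b$_{j+1}$) holds. The coordinator, the
messengers and $W'$ act in phase $j$ only before line~7, when no new event has
occurred. Since $W'$ is the workshop of the next phase, \eqref{eq:all} gives
(a$_{j+1}$). Finally, (c$_{j+1}$) follows from (c) and~($\ast$).

\smallskip\noindent\emph{Termination.}
The bits reported in line~8 of phase $j$ tell whether that phase performed an event.
They reach the messengers in phase $j+1$, and $k$ in the unfolding after that. The
first two unfoldings read the initial bits $1$. Hence, if $i$ is the first phase
without an event, the invocation has exactly $i+1$ phases and then executes lines
13--14. Such an $i$ exists because the system is finite.

Suppose that some $c_p$ is still $\In$ at line~14. Then $p$ survived phase $i+1$, so
by ($\ast$) every member of $S$ survived phase $i$. For $|S|=2$ this is impossible,
since survival requires an event. For $|S|\ge3$, apply ($\ast$) to phase $i$, in
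which no value of $\nx$ changed. It shows that $\nx(x)$ is the same for all
$x\in S$. An event has only two participants, so this common value is $\infty$.
Thus $\m{close}$ is sound, and $D(p)$ contains all events.

Any other original client leaves at the end of some phase $j$, with
$V(c_p)\subseteq Z_j\cup D(p)$. If $j=1$, then $Z_j=Z$. If $j>1$, the client was
$\In$ at the start of that phase, and $Z_j\subseteq D(p)$ by (c$_j$). It remains
sound until the invocation ends, because no principal outside $S$ acts.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:bounded}]
Apply Lemma~\ref{lem:inv} to the main invocation, with $Z=\emptyset$. Since $S=P$,
all principals return with register $\infty$. So all $m$ events have been
performed, without extra predecessors.

Let $a_s$ be the size of the staff for $|S|=s$. Then $a_2=O(1)$ and
$a_s\le4s\,a_{s-1}+O(s^2)$, so $a_n=2^{O(n\log n)}$. Let $I_s$ be the total number
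of invocations with $|S|=s$. An invocation that performs $r$ events has at most
$r+2$ phases. Hence level $s$ has at most $m+2I_s$ phases in total, and
\[
I_n=1,\qquad I_{s-1}\le s\,(m+2I_s).
\]
Each unfolding has $O(a_n+n^3)$ actions outside its inner calls. The program is
therefore exact with $f(m)=2^{O(n\log n)}(m+1)$, and Lemmas~\ref{lem:proj}
and~\ref{lem:exact} apply.

It remains to count live processes in an arbitrary run. The staff is created once.
The last action of a stand-in involves the port that started it, and precedes the
start of that port's next stand-in. A process started for a local update terminates
before its parent proceeds. So at most $2(n+2a_n)$ processes are live. Auxiliary
processes store only registers and boundedly many bits.
\qed
\end{proof}

\subsection{Necessity}

The calls of a sequential run form a tree, in which tail calls also count as
children. A call \emph{contains} the actions of its body and of its descendants,
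and these form an interval of the run. The \emph{depth} of an action is the number
of calls that contain it. Calls made by the main choreography have depth~$1$. Since
bodies are finite, the tree has bounded branching, and the number of actions of any
given depth is bounded independently of the run.

We use the following \emph{locality} property. A principal is an argument of every
call that contains one of its actions, and of every ancestor of a call of which it
is an argument. Its projection retains exactly the calls of which it is an
argument, and merging identifies only equal calls. So its history up to an action
determines which of these calls have begun, their procedure names and nesting, and
which of its actions they contain. Under the full projection, the history also
determines which principals are arguments of these calls, since all arguments are
passed. The same holds for a started process, below the call that started it. In
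particular, a finite run of the projection determines the depth of the next action
of each live process.

Fix a bounded implementation of $N_7$. Let $T_h$ and $U_h$ be the $h$th messages to
$a$ from $t$ and from $u$. Let $\beta$ be the message from $b'$ to $b$, let $e_t$ be
the message from $t$ to $b$, and let $e_u$ be the message from $u$ to $b'$. In
\emph{scenario} $(i,j)$, the first $1$ tossed by $t$ is in round $i$, and the first
tossed by $u$ is in round $j$. Each scenario has finitely many observable actions.
As the implementation does not diverge, its sequential run in that scenario is
finite, by Lemma~\ref{lem:runs}.

\begin{lemma}[Return]\label{lem:return}
There is a constant $d_0$ such that, for every $h$ and all sufficiently large
$i$ and $j$, the sequential run of scenario $(i,j)$ has an action of depth at most
$d_0$ that comes after $T_h$ and no later than either $e_t$ or $e_u$.
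\end{lemma}

\begin{proof}
Fix all tosses to be $0$, and let $E$ be the set of actions that are not causally at
or after $\beta$. Call a process \emph{stalled} if it exists initially or is created
in $E$, has finitely many actions in $E$, and is live after them. By boundedness,
there are finitely many stalled processes. They include $b$ and $b'$. The other
five principals have infinitely many observable actions in $E$.

Choose a finite down-closed set $\rho_0\subseteq E$ that contains all the actions of
stalled processes in $E$, including their creation. After $\rho_0$, let the stalled
processes and any processes they create run among themselves for as long as
possible. Call all of these \emph{late}. The only observable action they can perform
is $\beta$, so they stop. Let $\rho$ be the resulting finite run. Let $d_0$ bound
the depth of the next action of every late process that is live after $\rho$. Note
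that an action outside $\rho_0$ with a late participant is not in $E$.

Take $i,j>h$ so large that $\rho$ is a run of scenario $(i,j)$. In the sequential
run of that scenario, let $\gamma$ be the first action outside $\rho$ that has a
late participant. Both $e_t$ and $e_u$ are such actions, so $\gamma$ exists and is
no later than either. It is the next action after $\rho$ of each of its late
participants, so its depth is at most $d_0$. By maximality of $\rho$, it also needs
an existing participant that is not late.

Suppose that $T_h$ does not causally precede $\gamma$. Let $H$ be the down-closure
of the actions that the non-late participants of $\gamma$ perform before $\gamma$.
Every toss of a round greater than $h$ is causally after $T_h$, so all tosses in $H$
are $0$. Also $\beta\notin H$. Otherwise, a causal chain from $\beta$ to one of
these actions would contain an action with both a late and a non-late participant.
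That action would precede $\gamma$ and belong to neither $\rho_0$ nor
$\rho\setminus\rho_0$, against the choice of $\gamma$. Hence $H\subseteq E$.

With all tosses $0$, the set $H\cup\rho$ is therefore a run after which $\gamma$ is
enabled. But $\gamma\notin E$. So a non-late participant of $\gamma$ has finitely
many actions in $E$ and is live after them. It is stalled, hence late, which is a
contradiction.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:necessary}]
A program without $\m{start}$ in its procedures is bounded, so
Lemma~\ref{lem:return} applies to a counterexample to any of the three statements.
By locality, the calls that contain $T_h$ are the same in all sufficiently large
scenarios. The depth of $T_h$ tends to infinity with $h$.

In a tail-recursive program, depth never decreases along the sequential run. If we
choose $T_h$ of depth greater than $d_0$, this contradicts
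Lemma~\ref{lem:return}. Statement~(2) follows.

For (1) and (3), the calls that contain some $T_h$ form an infinite, finitely
branching tree. By repeatedly choosing a child that contains infinitely many of the
$T_h$, we obtain nested calls $\kappa_1,\kappa_2,\dots$, where $\kappa_d$ has depth
$d$. Calls are intervals, so each $\kappa_d$ contains all but finitely many $T_h$.
For~(1), no process is started inside a call, so the number of arguments never
increases along this sequence and is eventually constant.

Choose $d>d_0$, and for~(1) choose it beyond the point where that number becomes
constant. Choose $h$ such that $\kappa_d$ contains $T_h$ and $T_{h+1}$. It then
contains $U_h$, which lies causally between them. Call $\kappa_d$, or a descendant
of it, \emph{shared} if:
\begin{itemize}
\item for (1), it has as many arguments as $\kappa_d$;
\item for (3), both $t$ and $u$ are among its arguments.
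\end{itemize}
For (1), a shared call has the same set of arguments as $\kappa_d$. So in both cases
$t$ and $u$ are arguments of every shared call, and each can recognise the shared
calls in its own history. Let $\mu(i,j)$ be the greatest depth of a shared call in
scenario $(i,j)$.

For large $i$ and $j$, Lemma~\ref{lem:return} shows that $\kappa_d$ ends before
$e_t$ and before $e_u$. Process $t$ identifies $\kappa_d$ as the call of depth $d$
that contains $T_h$, and $u$ identifies it using $U_h$. By locality, $\mu(i,j)$ is
determined by the history of $t$ up to $e_t$. It is also determined by the history
of $u$ up to $e_u$.

In $N_7$, the past of $e_t$ contains no toss of $u$ beyond round $i-2$. The
implementation has a run whose observable actions are exactly this past followed by
$e_t$. It is a run of both scenarios $(i,i)$ and $(i,i-1)$, so
$\mu(i,i)=\mu(i,i-1)$. Likewise, the past of $e_u$ contains no toss of $t$ beyond
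round $j-1$, so $\mu(j,j)=\mu(j+1,j)$. For all large $i$ we obtain
\[
\mu(i,i)=\mu(i+1,i)=\mu(i+1,i+1).
\]
On the other hand, take any $d'\ge d$. In all large scenarios, $\kappa_{d'}$
contains some $T_{h'}$ and $T_{h'+1}$, hence $U_{h'}$, and so it is shared. Thus
$\mu(i,i)$ tends to infinity, a contradiction.
\qed
\end{proof}

\subsection{Pipelines}

\begin{proof}[Theorem~\ref{thm:pipe}]
In $\m{Pipe}_w$, let $e_{k,l}$ be the passage of message $k$ over link $l$, for
$1\le k\le2w$ and $0\le l\le w$. The causal order is generated by
$e_{k,l}<e_{k,l+1}<e_{k+1,l}$. The observable actions are $s_k=e_{k,0}$ and
$r_k=e_{k,w}$, and they satisfy
\begin{equation}\label{eq:pipe}
s_k<r_l\iff k\le l,\qquad\qquad r_k<s_{l+w}\iff k\le l.
\end{equation}
An implementation has the same traces. By Lemma~\ref{lem:runs}, it induces the same
order on its observable actions, and its sequential run is finite.

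Suppose that one program works for all $w$. Let $c\ge1$ bound the number of
parameters of each procedure, and the number of actions and calls executed directly
by each body and by the main choreography. Put $L=24c$ and $w=cL$. If a call, or the
main choreography, contains more than $cL$ observable actions, then one of its
children contains more than $L$. There are $4w$ observable actions in total.
Descending the tree, we find a call $\kappa$ that contains more than $L$ of them and
at most $w$.

Partition the observable actions into the \emph{threads}
$s_k<r_k<s_{k+w}<r_{k+w}$, for $1\le k\le w$. More than $6c$ threads meet $\kappa$.
None lies inside it, since $\kappa$ would then contain $s_k,\dots,s_{k+w}$. So each
of them has consecutive members $x_k<y_k$ of which exactly one is in $\kappa$.
There are three positions for this pair and two choices of the member inside. Hence
more than $c$ threads agree on both, and among them $x_l<y_k$ only if $l\le k$,
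by~\eqref{eq:pipe}.

A causal chain from $x_k$ to $y_k$ crosses the boundary of $\kappa$ through a
process that acts both inside and outside $\kappa$. Such a process is an argument of
$\kappa$. So two of these threads $k<l$ cross through the same process $z$. If
$y_k$ and $y_l$ are inside, then $x_l$ is at or below an action of $z$ before
$\kappa$, and $y_k$ is at or above an action of $z$ in $\kappa$. If $x_k$ and $x_l$
are inside, then $x_l$ is at or below an action of $z$ in $\kappa$, and $y_k$ is at
or above an action of $z$ after $\kappa$. In both cases $x_l<y_k$, a contradiction.
\qed
\end{proof}

\end{document}
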